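# Removable singularities for paraconvex sets and metric projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We work in a real Banach space whose norm has moduli of smoothness and convexity of power type. Ngai and Penot related three properties of a closed set on an open subset of its complement: Hölder continuity of the metric projection, Hölder continuity of the derivative of the distance function, and paraconvexity of that function. We prove that, if no point of the open set has two nearest points, all three follow from subdifferentiability of the distance function outside an exceptional set. This set may be any set of finite topological dimension or any Lipschitz hypersurface. When the space is also separable and infinite-dimensional, we determine exactly which linear subspaces, which closed convex sets and which Hausdorff gauges give admissible exceptional sets.

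2020 *Mathematics Subject Classification*: 49J52, 41A65, 46B20.

*Key words and phrases*: Chebyshev set, distance function, metric projection, paraconvex set, removable singularity, variational principle.

## 1. Introduction

The regularity of a closed subset $E$ of a Banach space $X$ can be read from its distance function $d_E$ or from its metric projection $P_E(x):=\{e\in E:\|x-e\|=d_E(x)\}$. Ngai and Penot [16, Thm. 30] compared these points of view in a suitably renormed superreflexive space. They showed that three conditions on an open set $U\subset X\setminus E$ are equivalent: $P_E$ is single-valued and locally Hölderian; $d_E$ has a locally Hölderian derivative; $d_E$ is locally paraconvex. Each condition has to be verified at every point of $U$. Our purpose is to show that large sets of points can be left out, and to find how large they can be.

Throughout, $X$ is a real Banach space whose moduli of smoothness and convexity satisfy, for some $1<p\le 2\le q<\infty$ and $k_1,k_2>0$,
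$$\rho_X(t)\le k_1t^p\quad(t\ge0),\qquad \delta_X(t)\ge k_2t^q\quad(0\le t\le2).\tag{1}$$
Every superreflexive space has an equivalent norm of this kind; see [9, Section IV.5] and, for the choice of exponents, [10].

**DEFINITION 1.** A point $x\in X\setminus E$ is *regular* if $d_E$ has a Fréchet subgradient at $x$, that is, if some $g\in X^*$ satisfies $d_E(x+h)\ge d_E(x)+\langle g,h\rangle-o(\|h\|)$. The other points of $X\setminus E$ form the *singular set* $\Sigma(E)$.

Each of the three conditions above makes all points of $U$ regular. Some hypothesis must be kept at the points which are left out, since the unit sphere has exactly one singular point. We assume uniqueness of nearest points, but not their existence.

**DEFINITION 2.** A set $N\subset X$ is *removable* if the following holds. Whenever $E$ is nonempty and closed, $U\subset X\setminus E$ is open, each point of $U$ has at most one nearest point in $E$, and $\Sigma(E)\cap U\subset N$, one has $\Sigma(E)\cap U=\emptyset$.

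Call a homeomorphic copy of $[0,1]^m$ an *$m$-cell*. Our main result, Theorem 11, shows that $N$ is removable in two cases: when for some $m$ it contains no $m$-cell, and when none of its tangent cones contains a half-space. The conclusions of [16, Thm. 30] then hold on all of $U$, with explicit exponents. The first case covers every set of finite topological or Hausdorff dimension, even a dense one. In that case, if $\dim X=\infty$, uniqueness can be weakened to compactness of the sets $P_E(x)$.

Theorem 13 shows that these results are sharp when $X$ is separable and infinite-dimensional. A linear subspace or a closed convex set is then removable if and only if it lies in a closed hyperplane. All null sets of a Hausdorff measure are removable if and only if its gauge is bounded below near $0$ by a multiple of a power.

The case $N=\emptyset$ is essentially known, and we claim no novelty for the exponents; see [6], [5], [14] for Hölder estimates for convex, prox-regular and weakly convex sets, and [17] for the local setting. The closest results on exceptional sets concern Chebyshev sets, that is, sets in which every point of $X$ has exactly one nearest point. Balaganskii allowed countably many discontinuities of the projection (see the survey [4]). In Hilbert spaces, Westphal and Frerking [20] and Veselý [18] used monotone operators to find arcs in the singular set, which corresponds to $m=1$. For semiconcave functions on $\mathbb R^n$, tangent directions to the singular set and higher-dimensional pieces of it were obtained in [2] and [1]. Here we get cells of every dimension, in every infinite-dimensional space satisfying (1), by a variational argument.

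A nonconvex Chebyshev set in $\ell^2$ was recently constructed in [21]. For sharpness, the existence of such sets is not enough, because the singular set must lie in a prescribed small set. Section 5 gives a self-contained construction with this property. We do not attempt to describe all removable sets.

## 2. Preliminaries

We denote open and closed balls by $B(x,r)$ and $\overline B(x,r)$, and the unit sphere by $S_X$. The set $E$ is always nonempty and closed, and we write $d,P,\Sigma$ for $d_E,P_E,\Sigma(E)$. A singleton $P(x)$ is identified with its element. A sequence $(e_i)$ in $E$ is *minimizing* for $x$ if $\|x-e_i\|\to d(x)$.

The *tangent cone* to $N$ at $x$ is the closed cone
$$T(N,x):=\Big\{h\in X:\liminf_{\tau\to0_+}\tau^{-1}d_N(x+\tau h)=0\Big\}.$$
A *half-space* is a set $\{h:\langle\ell,h\rangle\le0\}$ with $\ell\in X^*\setminus\{0\}$. For $s\in\,]1,2]$, the function $d$ is *$s$-paraconvex around* $x$ if there is $c>0$ such that
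$$d((1-t)y+tz)\le(1-t)d(y)+td(z)+ct(1-t)\|y-z\|^s$$
for all $y,z$ near $x$ and $t\in[0,1]$. The Fréchet and Clarke subdifferentials of $d$ at $x$ then coincide [16, Cor. 9]. The latter is nonempty, so such a point $x\notin E$ is regular.

By (1), $X$ is reflexive and $X^*$ is uniformly convex. The derivative $j$ of the norm is continuous on $X\setminus\{0\}$ and maps $S_X$ bijectively onto $S_{X^*}$; we write $j^{-1}$ for the inverse of this bijection. With $k:=2k_1$, convexity and the definition of $\rho_X$ give
$$0\le\|a+h\|-\|a\|-\langle j(a),h\rangle\le k\|a\|^{1-p}\|h\|^p\qquad(a\ne0,\ h\in X).\tag{2}$$
For $u_i,u\in S_X$ we have $\|u_i+u\|\ge1+\langle j(u_i),u\rangle$. Thus, by uniform convexity,
$$j(u_i)\to j(u)\text{ weakly}\ \Longrightarrow\ u_i\to u.\tag{3}$$

For $x\notin E$, let $F(x)$ be the set of $f\in X^*$ such that
$$d(x+h)\le d(x)+\langle f,h\rangle+k\,d(x)^{1-p}\|h\|^p\qquad\forall h\in X.\tag{4}$$
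It is convex, and it lies in the dual unit ball since $d$ is $1$-Lipschitzian. If $(e_i)$ is minimizing for $x$ and $j(x-e_i)\to f$ weakly, then (2) and (3) show that
$$f\in F(x),\quad\text{and if }\|f\|=1,\text{ then }e_i\to e\in P(x)\text{ with }f=j(x-e).\tag{5}$$
In particular, $F(x)\neq\emptyset$.

The next two lemmas are essentially known; see [11] for the first and [19], [17] for the second. We prove them in the form we need.

**LEMMA 3.** *For $x\notin E$ the following assertions are equivalent:*

(a) *$x$ is regular;*

(b) *$F(x)\subset S_{X^*}$;*

(c) *every minimizing sequence for $x$ converges;*

(d) *$P(x)$ is a singleton and $d$ is Fréchet differentiable at $x$, with $d'(x)=j(x-P(x))$.*

*They hold if $P$ is single-valued near $x$ and continuous at $x$.*

*Proof.* (a)$\Rightarrow$(b). Let $g$ be a Fréchet subgradient at $x$. By (4), $F(x)=\{g\}$. If $(e_i)$ is minimizing and $t\in\,]0,1[$, then $d(x+t(e_i-x))\le(1-t)\|x-e_i\|$. Letting $i\to\infty$, we get $d(x)-t\|g\|d(x)-o(t)\le(1-t)d(x)$. Hence $\|g\|=1$.

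(b)$\Rightarrow$(c). Since $X^*$ is strictly convex, $F(x)$ is a singleton $\{f\}$. By (5), for any minimizing sequence, $j(x-e_i)\to f$ weakly and $(e_i)$ converges.

(c)$\Rightarrow$(d). Interlacing minimizing sequences shows that they have a common limit $e$, and $P(x)=\{e\}$. For $h\neq0$ choose $e_h\in E$ with $\|x+h-e_h\|\le d(x+h)+\|h\|^2$. Then $e_h\to e$ as $h\to0$, and by (2),
$$d(x+h)+\|h\|^2\ge d(x)+\langle j(x-e_h),h\rangle=d(x)+\langle j(x-e),h\rangle+o(\|h\|).$$
The opposite estimate follows from $j(x-e)\in F(x)$.

The implication (d)$\Rightarrow$(a) is clear. For the last assertion, take $e_h:=P(x+h)$ in the preceding argument. ■

For a regular point $w$ we set $u(w):=(w-P(w))/d(w)$.

**LEMMA 4.** *If $\overline B(w,r)$ does not meet $E\cup\Sigma$, then $d(w\pm ru(w))=d(w)\pm r$.*

*Proof.* The equality with the minus sign holds because $w-ru(w)\in[w,P(w)]$. Let $\kappa\in\,]0,1[$. Ekeland's principle gives $y\in\overline B(w,r)$ such that
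$$d(y)\ge d(w)+\kappa\|y-w\|,\qquad d(y')\le d(y)+\kappa\|y'-y\|\quad\forall y'\in\overline B(w,r).$$
Since $\|d'(y)\|=1$, the point $y$ is not interior to the ball. So $y=w+ru_\kappa$ with $u_\kappa\in S_X$, and
$$d(w)+\kappa r\le d(y)\le\|y-P(w)\|=\|d(w)u(w)+ru_\kappa\|.$$
By uniform convexity, $u_\kappa\to u(w)$ as $\kappa\to1$. The other equality follows. ■

## 3. Tangent cones to the singular set

Lemma 4 says that $d$ grows at unit rate across any ball of regular points. Near a singular point, (4) forbids such growth in many places. For related statements in $\mathbb R^n$, see [2].

**PROPOSITION 5.** *If $x\in\Sigma$ has at most one nearest point in $E$, then $T(\Sigma,x)$ contains a half-space.*

*Proof.* By Lemma 3 there is $f_1\in F(x)$ with $\|f_1\|<1$. If $P(x)=\{e\}$, put $\ell:=f_1-j(x-e)\neq0$. If $P(x)$ is empty, take any $\ell\ne0$. Since $T(\Sigma,x)$ is closed, it suffices to show that it contains each $h$ with $\langle\ell,h\rangle<0$.

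Let $\tau_i\to0_+$ and choose $e_i\in E$ with $\|x+\tau_ih-e_i\|\le d(x+\tau_ih)+\tau_i^2$. The sequence $(e_i)$ is minimizing for $x$. Passing to a subsequence, we may suppose that $j(x-e_i)\to f\in F(x)$ weakly. By (2),
$$d(x+\tau_ih)\ge d(x)+\tau_i\langle f,h\rangle-o(\tau_i).\tag{6}$$
Comparison with (4) for $f_1$ gives $\langle f,h\rangle\le\langle f_1,h\rangle$. If $\|f\|=1$, then (5) yields $P(x)=\{e\}$ and $f=j(x-e)$, so $\langle\ell,h\rangle\ge0$, which is false. Thus $\|f\|<1$.

Suppose $h\notin T(\Sigma,x)$. Then, for some $\eta>0$ and all large $i$, the ball $\overline B(x+\tau_ih,\eta\tau_i)$ misses $E\cup\Sigma$. By Lemma 4 it contains a point $y_i$ with $d(y_i)=d(x+\tau_ih)+\eta\tau_i$. On the other hand, (4) gives
$$d(y_i)\le d(x)+\tau_i\langle f,h\rangle+\eta\tau_i\|f\|+o(\tau_i).$$
Together with (6), this implies $\|f\|\ge1$, a contradiction. ■

## 4. Cells in the singular set

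We find singular points by maximizing a perturbation of $d$ on each translate of a subspace of finite codimension. The maximizers have to depend continuously on the translate, although the function is not concave and its domain is not compact. We adapt the iteration of Borwein and Preiss [7], whose parametric form for convex functions is due to Georgiev [12]. The defect of concavity at scale $r$ is of order $r^p$, and this is small enough to be absorbed at each step.

**PROPOSITION 6.** *Let $x\notin E$, $f\in F(x)$ and $X=L\oplus M$, with $L$ finite-dimensional and $M$ closed. Suppose that there is no $e\in P(x)$ for which $j(x-e)$ and $f$ coincide on $M$. Then for each neighborhood $W$ of $x$ there are a closed ball $\Delta$ of $L$, of positive radius, and a continuous map $s:\Delta\to M$ such that*
$$x+\xi+s(\xi)\in\Sigma\cap W\qquad\forall\xi\in\Delta.$$

*Proof.* We may suppose $x=0$. We first claim that there are $\varepsilon>0$ and $R\in\,]0,d(0)/2]$ with $\overline B(0,R)\subset W$ and
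$$\|(d'(y)-f)|_M\|>\varepsilon\quad\text{for every regular }y\in\overline B(0,R).\tag{7}$$
Otherwise there are regular points $y_i\to0$ with $\|(d'(y_i)-f)|_M\|\to0$. By the Hahn–Banach theorem, the distance from $d'(y_i)$ to the finite-dimensional affine space $f+M^\perp$ tends to $0$. So a subsequence of $d'(y_i)=j(u(y_i))$ converges in norm to a unit functional $g\in f+M^\perp$. By (3), along this subsequence $P(y_i)$ tends to $e:=-d(0)j^{-1}(g)$. Then $e\in P(0)$ and $j(-e)=g$, contrary to the hypothesis.

Put $C:=kR^{1-p}$ and $\varphi(y):=d(y)-d(0)-\langle f,y\rangle$. The function $\varphi$ is $2$-Lipschitzian, $\varphi(0)=0$, and $\varphi(y)\le C\|y\|^p$. Let $y=\sum\lambda_iy_i$ be a convex combination of points of $\overline B(0,R)$. Then $d(y)\ge R$. Applying (4) at $y$ to the vectors $y_i-y$ and averaging, we obtain
$$\varphi(y)\ge\sum\lambda_i\varphi(y_i)-C\sum\lambda_i\|y_i-y\|^p.\tag{8}$$

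For $r\in\,]0,R/2]$ and $n\ge0$ set
$$r_n:=2^{-n-2}r,\qquad\theta_n:=2C(8r_n)^p,\qquad\kappa_n:=2\theta_n/r_n.$$
Since $p>1$, the sum $\sum\kappa_n$ is a constant multiple of $r^{p-1}$. Fix $r$ so that $\sum\kappa_n\le\varepsilon$, and let
$$D:=\{z\in M:\|z\|\le r\},\qquad\Delta:=\{\xi\in L:\|\xi\|\le\min(r,C(2r)^p/2)\}.$$
We construct continuous maps $s_n:\Delta\to D$ such that, with
$$\varphi_n(\xi,z):=\varphi(\xi+z)-\sum_{i<n}\kappa_i\|z-s_i(\xi)\|,\qquad\mu_n(\xi):=\sup_{z\in D}\varphi_n(\xi,z),$$
one has
$$\varphi_n(\xi,s_n(\xi))\ge\mu_n(\xi)-\theta_n\qquad\forall\xi\in\Delta.\tag{9}$$
We start with $s_0:=0$. It satisfies (9) because $\mu_0(\xi)\le C(2r)^p$ and $\varphi(\xi)\ge-C(2r)^p$.

Suppose $s_0,\dots,s_n$ have been chosen. The functions $\varphi_{n+1}(\cdot,z)$, $z\in D$, are equicontinuous, so $\mu_{n+1}$ is continuous. Hence the sets
$$G_z:=\{\xi\in\Delta:\varphi_{n+1}(\xi,z)>\mu_{n+1}(\xi)-\theta_{n+1}/2\},\qquad z\in D,$$
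form an open covering of $\Delta$. By (9), $\mu_{n+1}(\xi)\ge\varphi_{n+1}(\xi,s_n(\xi))\ge\mu_n(\xi)-\theta_n$. For $\xi\in G_z$ it follows that
$$\mu_n(\xi)-\kappa_n\|z-s_n(\xi)\|\ge\varphi_{n+1}(\xi,z)>\mu_n(\xi)-2\theta_n,$$
so $\|z-s_n(\xi)\|<r_n$.

Take a finite subcovering $(G_{z_i})$ and a continuous partition of unity $(\lambda_i)$ subordinated to it. Define $s_{n+1}(\xi):=\sum\lambda_i(\xi)z_i$. Then $\|s_{n+1}(\xi)-s_n(\xi)\|\le r_n$, and $\|z_i-s_{n+1}(\xi)\|\le2r_n$ whenever $\lambda_i(\xi)>0$. By (8) and the convexity of the subtracted terms,
$$\varphi_{n+1}(\xi,s_{n+1}(\xi))\ge\mu_{n+1}(\xi)-\theta_{n+1}/2-C(2r_n)^p\ge\mu_{n+1}(\xi)-\theta_{n+1}.$$
This completes the induction.

The maps $s_n$ converge uniformly to a continuous map $s$ with $\|s(\xi)\|\le\sum r_n=r/2$. The functions $\varphi_n$ converge uniformly on $\Delta\times D$. By (9), $s(\xi)$ therefore maximizes
$$z\mapsto\varphi(\xi+z)-\sum_{i\ge0}\kappa_i\|z-s_i(\xi)\|$$
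on $D$. The series is $\varepsilon$-Lipschitzian in $z$, whence
$$\varphi(\xi+z)\le\varphi(\xi+s(\xi))+\varepsilon\|z-s(\xi)\|\qquad\forall z\in D.$$
Now $s(\xi)$ is interior to $D$ in $M$, and $y:=\xi+s(\xi)\in\overline B(0,R)$. If $y$ were regular, we would get $\|(d'(y)-f)|_M\|\le\varepsilon$, against (7). So $y\in\Sigma$. ■

**THEOREM 7.** *Suppose $\dim X=\infty$, and let $x\in\Sigma$ be such that $P(x)$ is compact, possibly empty. Then for every $m$ and every neighborhood $W$ of $x$, the set $\Sigma\cap W$ contains an $m$-cell.*

*Proof.* Lemma 3 provides $f\in F(x)$ with $\|f\|<1$. The set $J:=\{j(x-e)-f:e\in P(x)\}$ is compact and does not contain $0$. Hence there is a finite subset of $X$ on which no element of $J$ vanishes identically. Choose a closed subspace $M$ of codimension $m$ containing this finite set, and a complement $L$ of $M$. Proposition 6 applies. The map $\xi\mapsto x+\xi+s(\xi)$ is continuous and injective on the compact $m$-dimensional ball $\Delta$, so its image is an $m$-cell. ■

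## 5. A counter-example with a small singular set

We now show that a countable union of finite-dimensional compact sets need not be removable. As in [3] and [21], the set $E$ will be the complement of a bounded convex set. The plan of adding one coordinate at a time goes back to Johnson [15]. Here the modifications made at the successive stages have freely chosen weights, and these weights control the position of the singular set.

**PROPOSITION 8.** *Let $(x_i)_{i\ge1}$ be an infinite linearly independent sequence with dense span in $X$, let $\varepsilon_i>0$, and set*
$$\Pi:=\Big\{\sum_{i=1}^n\xi_ix_i:\ n\ge1,\ |\xi_i|\le\varepsilon_i\Big\}.$$
*There is a Chebyshev set $E$ with $\emptyset\ne\Sigma(E)\subset\Pi$. In particular, $\Pi$ is not removable.*

The proof occupies the rest of this section. Rescaling $x_i$ and $\varepsilon_i$, we assume $\sum\|x_i\|^2\le1$. Choose $a_n>0$ with
$$14\sum_{n\ge i}a_n\le\min(\varepsilon_i,1/2)\qquad\forall i\ge1.\tag{10}$$
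For $v=(g,t)\in X^*\times\mathbb R$ and $n\geq 0$ put
$$\nu(v):=\|g\|,\qquad T_nv:=(t,\langle g,x_1\rangle,\dots,\langle g,x_n\rangle).$$
The operator $T_n$ maps onto the Euclidean space $\mathbb R^{n+1}$, and $|T_nv|^2\le t^2+\|g\|^2$. Let
$$Q:=\{(g,t):\|g\|\le1,\ |t|\le1\}\subset O:=\{(g,t):\|g\|^2+t^2<3\}.$$
The set $Q$ is compact and metrizable in the weak topology.

We shall define closed convex sets $\{0\}=C_0\subset C_1\subset\dots\subset Q$. Put $\gamma_0(t):=t^2$. Once $C_n$ is known for some $n\ge1$, put
$$\gamma_n(z):=a_n\frac{\operatorname{dist}(z,T_nC_n)^2}{4-|z|^2}\qquad(z\in\mathbb R^{n+1},\ |z|^2<3).$$
Each $\gamma_n$ is of class $C^1$ and vanishes exactly on $T_nC_n$. For $n\ge1$, since $0\in C_n$, we have $\gamma_n\le3a_n$ and $|\nabla\gamma_n|\le8\sqrt3\,a_n\le14a_n$.

The function $(a,b)\mapsto a^2/b$ is convex for $a\ge0$, $b>0$, and $4-|z|^2$ is strictly concave. It follows that $\gamma_n$ is convex and that
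$$\gamma_n(z)<\tfrac12\gamma_n(z')+\tfrac12\gamma_n(z'')\quad\text{if }z=\tfrac12(z'+z''),\ z'\ne z'',\ \gamma_n(z)>0.\tag{11}$$
Set $\Phi_{-1}:=0$ and $\Phi_n:=\sum_{i=0}^n\gamma_i\circ T_i$ on $O$. The value $\Phi_n(v)$ depends only on $T_nv$. Finally, let
$$Z_n:=\{T_nv:\ v\in Q,\ \nu(v)<1,\ \Phi_{n-1}(v)<1=\Phi_n(v)\}.$$
On $Z_n$ we have $0<\gamma_n\le1$.

**LEMMA 9.** *There is a continuous map $\sigma_n:Z_n\to Q$ with $T_n\sigma_n(z)=z$ and $\nu(\sigma_n(z))=1$ which has the following property: if $z_i\in Z_n$, $\sigma_n(z_i)\to v$ weakly and $T_nv\in T_nC_n$, then $v\in C_n$.*

*Proof.* On the open convex set $G:=T_n(\{\nu<1\})$ consider
$$\delta(z):=\inf\{\operatorname{dist}(v,C_n):T_nv=z,\ \nu(v)<1\}.$$
This function is finite and convex, hence continuous. It vanishes at each $z\in G\cap T_nC_n$: indeed, a preimage of $z$ in $C_n$ can be approached along the segment joining it to a preimage with $\nu<1$.

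For $z\in Z_n$ the set
$$\Gamma(z):=\{v:T_nv=z,\ \nu(v)<1,\ \operatorname{dist}(v,C_n)<\delta(z)+\gamma_n(z)\}$$
is nonempty and convex. If $v\in\Gamma(z)$ and $S$ is a linear right inverse of $T_n$, then $v+S(z'-z)\in\Gamma(z')$ for $z'\in Z_n$ near $z$. A partition of unity therefore gives a continuous selection $b$ of $\Gamma$.

The infinite-dimensional reflexive space $\ker T_n$ contains a normalized basic sequence $(w_i)$. This sequence is weakly null, and the segments $[w_i,w_{i+1}]$ stay uniformly away from $0$. Interpolating affinely between the values $w_i$ at $1/i$ and normalizing, we get a continuous map $\psi:\,]0,1]\to\ker T_n$ with $\nu(\psi(\tau))=1$ and $\psi(\tau)\to0$ weakly as $\tau\to0$. Define
$$\sigma_n(z):=b(z)+r(z)\psi(\gamma_n(z)),$$
where $r(z)\in\,]0,2]$ is determined by $\nu(\sigma_n(z))=1$. By convexity, $\nu<1$ before this point of the half-line and $\nu>1$ after it. Thus $r$ is well defined and continuous.

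Let $(z_i)$ and $v$ be as in the statement, and put $z:=T_nv$. Then $z_i\to z$ and $\gamma_n(z_i)\to0$, so $b(z_i)\to v$ weakly. If $z\in G$, then $\operatorname{dist}(b(z_i),C_n)\to0$, and hence $v\in C_n$. If $z\notin G$, then $\nu=1$ on the convex set $Q\cap T_n^{-1}(z)$. By strict convexity of $X^*$ this set is $\{v\}$. Since it meets $C_n$, again $v\in C_n$. ■

With $\beta_l:=1-2^{-l}$, we complete the recursion by setting
$$R_n:=\bigcup_{l=0}^n\{v\in Q:\nu(v)\le\beta_l,\ \Phi_l(v)\le\beta_n,\ \Phi_n(v)\le1\},$$
$$C_{n+1}:=\overline{\operatorname{co}}\,\big(C_n\cup R_n\cup\sigma_n(Z_n)\big).$$
If $\Phi_n\le1$ on $C_n$, then $\Phi_{n+1}=\Phi_n\le1$ on $C_{n+1}$. So this inequality holds for all $n$. The function $\Phi:=\lim\Phi_n$ is convex and of class $C^1$ on $O$, and all the sets $C_n$ lie in the weakly compact convex set
$$K:=\{v\in Q:\Phi(v)\le1\}=\{v\in O:\nu(v)\le1,\ \Phi(v)\le1\}.$$
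For $x\in X$, let $K_x$ be the set of minimizers of $(g,t)\mapsto t-\langle g,x\rangle$ on $K$.

**LEMMA 10.** (a) *If $v\in K$, $\nu(v)<1$ and $\Phi(v)=1$, then $T_nv\in Z_n$ for some $n$.*

(b) *Each $z\in Z_n$ is an extreme point of $T_nK$, and $\sigma_n(z)$ is the only $v\in K$ with $T_nv=z$ and $\nu(v)=1$.*

(c) *Each $K_x$ contains exactly one point with $\nu=1$. If $x\notin\Pi$, it contains no other point.*

*Proof.* (a) Suppose $\Phi_n(v)<1$ for all $n$. Choose $l$ with $\nu(v)\le\beta_l$, then $n_0\ge l$ with $\Phi_l(v)\le\beta_{n_0}$. For $n\ge n_0$ we have $v\in R_n\subset C_{n+1}$, so $\gamma_{n+1}(T_{n+1}v)=0$. Hence $\Phi(v)=\Phi_{n_0}(v)<1$, a contradiction. The least $n$ with $\Phi_n(v)=1$ is as required.

(b) We have $z=T_n\sigma_n(z)\in T_nK$. Extremality follows from (11), because $\Phi_{n-1}$ is convex, $\Phi_n\le1$ on $K$, and $\Phi_n=1$ at preimages of $z$. Consequently, $A_l:=C_l\cap T_n^{-1}(z)$ is a weakly compact, possibly empty, face of $C_l$. Consider the weakly compact convex set
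$$H:=\operatorname{co}\big(\{\sigma_n(z)\}\cup\{v\in Q:\nu(v)\le\beta_n\}\big).$$
We show by induction that $A_l\subset H$ for $l\ge n$. As $\gamma_n(z)>0$, the set $A_n$ is empty.

Assume $A_l\subset H$. By the Krein–Milman theorem it suffices to consider an extreme point $v$ of $A_{l+1}$. It is extreme in $C_{l+1}$. By Milman's converse theorem, it belongs to the weak closure of $C_l\cup R_l\cup\sigma_l(Z_l)$. Since $C_l$ and $R_l$ are weakly closed, there are three cases.

- If $v\in C_l$, then $v\in A_l\subset H$.
- If $v\in R_l$, then for some $i$ we have $\nu(v)\le\beta_i$ and $\Phi_i(v)<1=\Phi_n(v)$. Thus $i<n$ and $v\in H$.
- Suppose $\sigma_l(z_i)\to v$ weakly, with $z_i\in Z_l$. If $l=n$, then $z_i\to z$, and $v=\sigma_n(z)$ by continuity. If $l>n$, the relations $\Phi(v)\le1=\Phi_n(v)$ force $\gamma_l(T_lv)=0$. Lemma 9 then gives $v\in C_l$, which is the first case.

Now let $v\in K$ with $T_nv=z$. For each $l>n$ we have $\gamma_l(T_lv)=0$, so there is $v_l\in C_l$ with $T_lv_l=T_lv$. Then $v_l\in A_l\subset H$. The sequence $(v_l)$ is bounded and the $x_i$ have dense span, so $v_l\to v$ weakly. Hence $v\in H$. The only point of $H$ with $\nu=1$ is $\sigma_n(z)$.

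(c) If $\nu=1$ on the nonempty convex set $K_x$, strict convexity of $X^*$ shows that its points have the same component $g$, hence the same component $t$.

Suppose instead that $v=(g,t)\in K_x$ has $\nu(v)<1$. Near $v$ the set $K$ is given by $\Phi\le1$, so minimality forces $\Phi(v)=1$. Take $n$ as in (a). For $l>n$ the nonnegative function $\gamma_l\circ T_l$ vanishes at $v$, and so does its derivative. Thus
$$\Phi'(v)=\Big(\sum_{i=1}^n\alpha_ix_i,\ \alpha_0\Big)\in X\times\mathbb R,$$
where $|\alpha_i|\le\varepsilon_i$ for $i\ge1$ and $|\alpha_0-2t|\le1/2$, by (10). Also $t^2\ge1-3\sum a_l>9/16$, so $|\alpha_0|\ge1$. The Lagrange multiplier rule shows that $(x,-1)$ is a multiple of $\Phi'(v)$. Therefore
$$x=-\sum_{i=1}^n(\alpha_i/\alpha_0)x_i\in\Pi.$$
In particular, the functional being minimized factors through $T_n$, and $\sigma_n(T_nv)\in K_x$.

If $v',v''\in K_x$ have $\nu=1$, then $w:=(v+v'+v'')/3\in K_x$ has $\nu(w)<1$. As above, $T_lw\in Z_l$ for some $l$. By (b), $T_lv'=T_lv''=T_lw$, and then $v'=v''$. ■

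*Proof of Proposition 8.* Let $(g_x,t_x)$ be the point of $K_x$ with $\|g_x\|=1$, and set
$$\chi(x):=\min_{(g,t)\in K}\big(2+t-\langle g,x\rangle\big),\qquad E:=\{x:\chi(x)\le0\}.$$
The function $\chi$ is concave and $1$-Lipschitzian, and $\chi(0)\ge1$. By (10), $K$ contains every $(g,0)$ with $\|g\|\le1$, so $\chi(x)\le2-\|x\|$. Thus $E$ is closed, with nonempty bounded complement.

Let $x\notin E$. The Lipschitz property gives $d_E(x)\ge\chi(x)$. The point
$$e:=x+\chi(x)j^{-1}(g_x)\tag{12}$$
satisfies $\chi(e)\le2+t_x-\langle g_x,e\rangle=0$. Hence $d_E(x)=\chi(x)$ and $e\in P_E(x)$. For any $e'\in P_E(x)$,
$$\chi(x)\le2+t_{e'}-\langle g_{e'},x\rangle=\chi(e')+\langle g_{e'},e'-x\rangle\le\|e'-x\|=\chi(x).$$
So $(g_{e'},t_{e'})\in K_x$, which gives $g_{e'}=g_x$, and $\langle g_x,e'-x\rangle=\|e'-x\|$. Therefore $e'=e$, and $E$ is a Chebyshev set.

Let $x\notin E\cup\Pi$ and $y_i\to x$. Every weak cluster point of $(g_{y_i},t_{y_i})$ lies in $K_x=\{(g_x,t_x)\}$. By (3) and (12), $P_E$ is continuous at $x$, so $x$ is regular by Lemma 3. Thus $\Sigma(E)\subset\Pi$.

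Finally, by reflexivity, $\chi$ attains its maximum at a point outside $E$. There $d_E$ cannot have a derivative of norm one, so this point is singular. ■

## 6. Removable sets, paraconvexity and projections

We can now state the main result. For a norm satisfying (1), each of the conditions of [16, Thm. 30], with arbitrary exponents, makes every point of $U$ regular. That theorem therefore corresponds to $N=\emptyset$ below.

**THEOREM 11.** *Let $X$ satisfy (1), let $E\subset X$ be nonempty and closed, and let $U\subset X\setminus E$ be open. The following assertions are equivalent:*

(a) *each point of $U$ has exactly one nearest point in $E$, and $P_E$ is locally Hölderian of exponent $p/q$ on $U$;*

(b) *$d_E$ is Fréchet differentiable on $U$, and $d_E'$ is locally Hölderian of exponent $p-1$;*

(c) *$d_E$ is $p$-paraconvex around each point of $U$;*

(d) *each point of $U$ has at most one nearest point in $E$, and there are an integer $m$ and a set $N$ containing no $m$-cell such that all points of $U\setminus N$ are regular;*

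(e) *each point of $U$ has at most one nearest point in $E$, and there is a set $N$ such that all points of $U\setminus N$ are regular and no cone $T(N,x)$, $x\in N$, contains a half-space.*

*If $\dim X=\infty$, they are also equivalent to:*

(f) *$P_E(w)$ is compact, possibly empty, for each $w\in U$, and there are $m$ and $N$ as in* (d).

*Proof.* We show that each assertion is equivalent to
$$\Sigma\cap U=\emptyset.\tag{$*$}$$
By Section 2, each of (a), (b), (c) implies $(*)$. By Lemma 3, $(*)$ implies (d), (e) and (f) with $N=\emptyset$.

(e)$\Rightarrow(*)$. If $x\in\Sigma\cap U$, then $x\in N$ and, since $U$ is open, $T(\Sigma,x)\subset T(N,x)$. This contradicts Proposition 5.

(d)$\Rightarrow(*)$ and (f)$\Rightarrow(*)$. If $\dim X=\infty$, then (d) implies (f), and (f) implies $(*)$ by Theorem 7. If $\dim X<\infty$ and (d) holds, compactness and uniqueness make every minimizing sequence for a point of $U$ converge, and Lemma 3 applies.

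$(*)\Rightarrow$(a), (b), (c). Fix $\bar w\in U$ and $r>0$ with $\overline B(\bar w,2r)\subset U$. Put $W:=B(\bar w,r/2)$ and $C:=kr^{1-p}$. For $w\in W$, $u:=u(w)$ and $h\in X$, Lemma 4 and the Lipschitz property give
$$d(w)+r-\|ru-h\|\le d(w+h)\le d(w)-r+\|ru+h\|.$$
This comparison with two cones is familiar from optimal transport; see [8]. By (2) it yields
$$|d(w+h)-d(w)-\langle d'(w),h\rangle|\le C\|h\|^p\qquad(w\in W,\ h\in X).\tag{13}$$

Let $w,w'\in W$. For $\|h\|=\|w-w'\|$, use (13) at $w$ with increment $h$, and at $w'$ with increments $w-w'$ and $w-w'+h$. We get
$$\|d'(w)-d'(w')\|\le(2+2^p)C\|w-w'\|^{p-1},$$
which is (b). Using (13) at $w_t:=(1-t)w+tw'$ with increments $w-w_t$ and $w'-w_t$, we get
$$d(w_t)\le(1-t)d(w)+td(w')+2Ct(1-t)\|w-w'\|^p,$$
which is (c).

For (a), set $u:=u(w)$, $u':=u(w')$, $a:=r(u+u')$ and $h:=w-w'$. By Lemma 4,
$$4r=[d(w+ru)-d(w'-ru')]+[d(w'+ru')-d(w-ru)]\le\|a+h\|+\|a-h\|.$$
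As $\|h\|\le r$, this gives $\|a\|\ge r$. Then (2) gives $4r\le2\|a\|+2C\|h\|^p$. Hence
$$k_2\|u-u'\|^q\le1-\tfrac12\|u+u'\|\le\frac C{2r}\|w-w'\|^p.$$
Since $P(w)=w-d(w)u(w)$ and $p/q\le1$, assertion (a) follows. ■

**REMARK.** An $m$-cell has topological dimension $m$ and positive $m$-dimensional Hausdorff measure [13, Chaps. IV and VII]. So any set of finite topological or Hausdorff dimension may serve as $N$ in (d) and (f).

In (e) one may take a Lipschitz hypersurface $\{z+\lambda(z)v:z\in M\}$, where $X=M\oplus\mathbb Rv$, $M$ is closed and $\lambda$ is Lipschitzian. Indeed, its tangent cones contain neither $v$ nor $-v$.

The unit sphere shows that compactness cannot be omitted from (f). A two-point subset of a Hilbert space shows that compactness cannot replace uniqueness in (e).

**COROLLARY 12.** *Let $X$ satisfy (1), and let $E$ be a Chebyshev set whose metric projection is continuous at every point outside a set $N$. If $N$ has finite topological dimension or lies in a Lipschitz hypersurface, then $E$ is convex.*

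*Proof.* By Lemma 3 and Theorem 11, $P_E$ is continuous on $X\setminus E$. It is also continuous at each $e\in E$, because $\|P_E(x)-e\|\le2\|x-e\|$. By Vlasov's theorem [19], a Chebyshev set with continuous metric projection in a Banach space with strictly convex dual is convex. ■

We end with exact criteria. A *gauge* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$, positive on $]0,\infty[$, with $\omega(0_+)=0$. We write $\mathcal H^\omega$ for the associated Hausdorff measure.

**THEOREM 13.** *Let $X$ be separable and infinite-dimensional and satisfy (1).*

(a) *A linear subspace or a closed convex subset of $X$ is removable if and only if it is contained in a closed affine hyperplane.*

(b) *For a gauge $\omega$, all sets $N$ with $\mathcal H^\omega(N)=0$ are removable if and only if $\liminf_{t\to0_+}\omega(t)/t^m>0$ for some integer $m\ge1$.*

*Proof.* (a) Subsets of closed affine hyperplanes are removable by Theorem 11(e). Conversely, let $N$ be a linear subspace or a closed convex set contained in no such hyperplane. Removability is invariant under translations, so we may suppose $0\in N$. Then $N$ has dense span, and it contains a linearly independent sequence $(x_i)$ with dense span and $\|x_i\|\le1$. Form $\Pi$ with $\varepsilon_i:=2^{-i-1}$.

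If $N$ is a subspace, it contains $\Pi$. If $N$ is closed and convex, it contains every sum $\sum\lambda_ix_i$ with $0\le\lambda_i\le2^{-i}$, hence the translate $\sum\varepsilon_ix_i+\Pi$. In both cases $N$ is not removable, by Proposition 8.

(b) If the lower limit is positive, an $\mathcal H^\omega$-null set has zero $m$-dimensional Hausdorff measure. It contains no $m$-cell, so it is removable by Theorem 11(d).

If the lower limit is $0$ for every $m$, choose a decreasing sequence $t_n\in\,]0,1/n]$ with $(3n/t_n)^n\omega(t_n)\le1/n$. Form $\Pi$ from a linearly independent sequence of unit vectors with dense span and from $\varepsilon_i:=2^{-i-2}t_i$. Fix $n$. For each $i\le n$, divide $[-\varepsilon_i,\varepsilon_i]$ into at most $3n/t_n$ intervals of length at most $t_n/(2n)$. Since $\sum_{i>n}\varepsilon_i\le t_n/4$, this divides $\Pi$ into at most $(3n/t_n)^n$ sets of diameter at most $t_n$. Letting $n\to\infty$, we get $\mathcal H^\omega(\Pi)=0$, whereas $\Pi$ is not removable by Proposition 8. ■
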